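\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\def\eps{\varepsilon}
\def\Oh{\mathcal{O}}
\def\ur{\mathsf{u}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Cholesky factorisation without subnormal numbers for a
singularly perturbed problem on a uniform mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cholesky factors of finite difference matrices for two-dimensional
singularly perturbed reaction-diffusion problems have entries that
decay through the subnormal floating-point range, and this can slow a
direct solver severely. We ask whether reordering the unknowns can
prevent it. For the five-point scheme on a uniform mesh, and each
$k\ge4$, we construct an ordering in which none of the levels of fill
$k,\dots,2k-2$ occurs. The gap is optimal: with at least $k+3$
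intervals in each direction, no ordering omits level $2k-1$ as well.
Under explicit conditions on the parameters, and allowing for all
rounding errors, the subnormal range fits inside the gap. For example,
in double precision, with unit reaction coefficient, mesh width
$h\ge10^{-9}$ and perturbation parameter $10^{-17}h\le\eps\le0.53h$,
the computed factor has no subnormal entry. If the updates are made in
order by fused multiply-adds, then no operation returns a subnormal
number.
\end{abstract}

\section{Introduction}\label{sec:intro}

Our model problem is the reaction-diffusion equation
\begin{equation}\label{eq:pde}
-\eps^2\Delta u+b(x,y)u=f(x,y)\quad\text{on }(0,1)^2,
\end{equation}
with Dirichlet boundary conditions, where $\eps>0$ is small and $b$ is
bounded above and below by positive constants. Take a uniform mesh with
$N$ intervals in each direction, and set $h=1/N$, $m=N-1$ and
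$\delta=\eps/h$. Central differences give the symmetric positive
definite $m^2\times m^2$ matrix with stencil
\begin{equation}\label{eq:A}
A=\begin{pmatrix}&-e&\\-e&\;4e+h^2b(x_i,y_j)\;&-e\\&-e&\end{pmatrix},
\qquad e=\eps^2 .
\end{equation}
We write $a_-$ and $a_+$ for its least and greatest diagonal entries,
and put $q=e/a_+$.

MacLachlan and Madden \cite{MaMa} found that computing the
factorisation $A=LL^T$ can be unexpectedly slow when $\eps$ is small.
The cause is that many entries of $L$ are \emph{subnormal}. In double
precision this means that their magnitudes lie in
$[2^{-1074},2^{-1022})$, where many processors work at a fraction of
their usual speed. Nhan and Madden \cite{NhMa} located and counted
these entries for the natural ordering. There, every level of fill
$p=1,\dots,m$ occurs, and for small $\delta$ an entry of level $p$ is of
order $\delta^{2(p+1)}h$. The entries thus descend in small steps from
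the normal range, through the subnormal range, to underflow. The upper
part of Table~\ref{tab:512} shows their counts for $N=512$. Their
factorisation took 53 seconds for $\eps=10^{-1}$, and 497 seconds for
$\eps=10^{-3}$.

The remedies that we know of change the solver or the arithmetic. An
iterative method is developed in \cite{MaMa}. Zounon et al.\
\cite{ZHLT}, who met the same difficulty in single precision sparse
$LU$ factorisation, have the processor flush subnormals to zero.
Scaling the matrix towards the overflow threshold \cite{HPZ} leaves
more room for the decay, but does not alter it.

\begin{table}[htb]
\centering
\begin{tabular}{l||r|r|r|r}
$\eps$ & $10^{-3}$ & $10^{-4}$ & $10^{-5}$ & $10^{-6}$\\\hline
Natural: subnormals in $L$ & 1,873,840 & 2,399,040 & 1,360,170 & 948,600\\
Natural: nonzeros (millions) & 129.0 & 56.3 & 33.3 & 23.6\\\hline
Comb: admissible $k$ & 290--338 & 71--116 & 38--65 & 26--45\\
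Comb: subnormals in $L$ & 0 & 0 & 0 & 0\\
Comb: nonzeros (millions), least $k$ & $\le115.1$ & $\le29.2$ & $\le16.3$ & $\le11.6$
\end{tabular}
\caption{The computed factor for $N=512$ in double precision. The upper
rows are measurements from \cite[Table~1]{NhMa}. The lower rows are
proved in Section~\ref{sec:ranges}, for $b\equiv1$.}\label{tab:512}
\end{table}

In this paper we ask whether the subnormals are forced by the matrix,
or only by the ordering. Very small entries cannot be avoided: every
ordering couples some pair of distant nodes, because grids have large
tree-length \cite{DoGa}. So the only possibility is that the entries
\emph{jump over} the subnormal range. In one dimension, classical
cyclic reduction can do this, since it couples only nodes at distances
$1,2,4,8,\dots$. In two dimensions it looks impossible, since a pivot is
coupled to a whole curve of remaining nodes, and these lie at every
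distance from it.

Nevertheless it can be done, by sweeping across the mesh diagonally and
holding back every $k$th transverse line by about $k$ steps. In
Section~\ref{sec:levels} we prove that this \emph{comb ordering} omits
the levels $k,\dots,2k-2$, and that no ordering does better. In
Section~\ref{sec:magnitude} we express this in terms of magnitudes: as
$\delta\to0$, the scaled entries can be made to jump from $\tau$ to
$\tau^{2-o(1)}$, but never past $\tau^2$. Section~\ref{sec:fp} gives
conditions under which the floating-point factorisation, including its
intermediate results, is free of subnormals. These are turned into
ranges of $\eps$ and $N$ in Section~\ref{sec:ranges}, and
Section~\ref{sec:conclusions} discusses what remains open. We are not
aware of earlier work that uses an ordering to create such a gap.

\section{Cholesky factorisation in the comb ordering}

\subsection{The levels of the fill-in entries}\label{sec:levels}

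We index $A=[a(v,w)]$ and $L=[l(v,w)]$ by the nodes
$v=(i,j)\in\{1,\dots,m\}^2$. For an ordering $\prec$ of the nodes, and
$w\preceq v$, the factor is given by
\begin{equation}\label{eq:chol}
c(v,w)=a(v,w)-\sum_{z\prec w}l(v,z)l(w,z),\qquad
l(w,w)=\sqrt{c(w,w)},\qquad
l(v,w)=\frac{c(v,w)}{l(w,w)}\quad(v\neq w).
\end{equation}

A \emph{stage} is an initial segment $E$ of the ordering. Its nodes are
\emph{eliminated}, and the others are \emph{remaining}. For distinct
remaining nodes $v$ and $w$, let $d_E(v,w)$ be the least number of edges
in a mesh path from $v$ to $w$ whose interior nodes all lie in $E$, or
$\infty$ if there is no such path. For $w\prec v$, let $d(v,w)$ be its
value at the stage $\{z:z\prec w\}$. Splitting a path at its latest
interior node shows that, if $v$ and $w$ are not adjacent, then
\begin{equation}\label{eq:split}
d_E(v,w)=\min_{z\in E}\,\{d(v,z)+d(w,z)\}.
\end{equation}
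Hence $d(v,w)-1$ obeys the recurrence used in \cite{NhMa}, and is the
\emph{level} of the entry $l(v,w)$. This description of levels is due
to Hysom and Pothen \cite{HyPo}, and refines the fill path theorem of
\cite{RTL}.

We use the diagonal coordinates $s=i+j$ and $t=i-j$. Each step along
the mesh changes both of them by $\pm1$, and the mesh distance is
\[
\|v-w\|=\max\{|s(v)-s(w)|,\ |t(v)-t(w)|\}.
\]
Fix an integer $k\ge4$. For $\nu\in\mathbb Z$, the nodes with $t=\nu k$
form \emph{tooth} $\nu$, and those with $\nu k<t<(\nu+1)k$ form
\emph{slot} $\nu$. The comb ordering lists the nodes by increasing
value of the key
\begin{equation}\label{eq:key}
\kappa(v)=\begin{cases}
s(v)&\text{if $v$ is in a slot},\\
s(v)+k-\tfrac12&\text{if $v$ is on a tooth},
\end{cases}
\end{equation}
with ties broken by increasing $t$. Figure~\ref{fig:comb} shows the
idea. The remaining nodes that surround one slot are within $k$ steps of
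one another. To reach any other remaining node, a path has to go around
the tip of a tooth, and this takes at least $2k$ steps in all. The path
passes the back of that tooth on the way, but this produces no
intermediate levels: a tooth is one node thick, so those nodes have
already been reached from the front.

\begin{figure}[htb]
\centering
\begin{minipage}{7.2cm}
\begin{verbatim}
  #   #   #   #   #   #   #   #   #
#   #   #   #   #   #   #   #   #   #
  .   .   .   .   .   .   .   .   .
#   .   .   #   .   .   #   .   .   #
  .   .   .   .   .   .   .   .   .
#   .   .   #   .   .   #   .   .   #
  .   .   .   .   .   .   .   .   .
#   .   .   #   .   .   #   .   .   #
  .   .   .   .   .   .   .   .   .
.   .   .   .   .   .   .   .   .   .
\end{verbatim}
\end{minipage}
\caption{A stage of the comb ordering for $k=6$, with $t$ increasing to
the right and $s$ upwards. Dots are eliminated nodes.}\label{fig:comb}
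\end{figure}

To make this precise, let $E_\nu$ be the part of $E$ in slot $\nu$. Call
two remaining nodes \emph{near} at stage $E$ if they are adjacent, or if
both have a neighbour in the same set $E_\nu$. Nodes that are near stay
near until one of them is eliminated. If $E$ is not empty, let $\sigma$
be the integer part of the key of its last node. From \eqref{eq:key},
\begin{enumerate}
\item[(a)] every eliminated node has $s\le\sigma$;
\item[(b)] every slot node with $s<\sigma$ is eliminated;
\item[(c)] every remaining node has $s\ge\sigma-k+1$.
\end{enumerate}

\begin{lemma}\label{lem:near}
If $v$ and $w$ are near at stage $E$, then $d_E(v,w)\le k$.
\end{lemma}
\begin{proof}
We first show that any two nodes $v'=(i,j)$ and $w'=(i',j')$ of $E_\nu$
are joined within $E_\nu$ by a path of length $\|v'-w'\|$. We may assume
that $i\le i'$. If $j\le j'$, use steps that increase $i$ or $j$. While
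both coordinates differ from those of $w'$, one of the two steps stays
in the slot, since the slot spans at least two values of $t$. After
that, $t$ moves monotonically to $t(w')$. If $j>j'$, first decrease $j$
and then increase $i$, so that $t$ is monotone throughout. In both cases
the interior nodes of the path lie in the mesh and in the slot, and have
$s<\max\{s(v'),s(w')\}$. By (a) and (b), they belong to $E_\nu$.

Now suppose that $v$ and $w$ have neighbours $v',w'\in E_\nu$. Since
$|t(v')-t(w')|\le k-2$, it is enough to choose these neighbours so that
$|s(v')-s(w')|\le k-2$. By (a) and (c), any choice has
$s(v'),s(w')\in[\sigma-k,\sigma]$. So any choice will do if all nodes of
the slot have $s\le\sigma-k+1$.

Otherwise, we show that $v'$, and likewise $w'$, can be chosen with
$s\ge\sigma-k+2$. This is automatic if $s(v)\ge\sigma-k+3$. If not, then
$s(v)\in\{\sigma-k+1,\sigma-k+2\}$, and by (b) the node $v=(i,j)$ is on
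one of the two teeth that bound the slot. Suppose that $t(v)=\nu k$; in
the other case, exchange the roles of $i$ and $j$. If $i=m$, then every
node $(i',j')$ of the slot has $i'\le i$ and $j'<j$, and so has
$s\le\sigma-k+1$, which we have excluded. Therefore $v'=(i+1,j)$ is a
node of the slot. It has $\sigma-k+2\le s(v')\le\sigma-k+3<\sigma$, and
so is in $E_\nu$.
\end{proof}

\begin{lemma}\label{lem:far}
Suppose that $v$ and $w$ are each near $z$ just before $z$ is
eliminated, but are not near one another just after. Then $\|v-z\|\ge k$
and $\|w-z\|\ge k$.
\end{lemma}
\begin{proof}
Let $E$ be the stage just before $z$. If $z$ were in slot $\nu$, it would
have no neighbour in any other slot. Then $v$ and $w$ would both have a
neighbour in $E_\nu\cup\{z\}$, and would become near. So $z$ is on a
tooth, say tooth $\nu$. Its neighbours are slot nodes with keys at most
$s(z)+1<\kappa(z)$, and so are all eliminated. As $w$ is near $z$, it
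therefore has a neighbour in $E_{\nu-1}$ or $E_\nu$.

Suppose that $\|v-z\|<k$. Remaining slot nodes have $s\ge s(z)+k$, and
nodes of other teeth have $|t-t(z)|\ge k$. Hence $v$ is on tooth $\nu$,
and $v=z+(r,r)$ with $0<2r<k$. Then $v-(1,0)$ and $v-(0,1)$ are mesh
nodes in slots $\nu-1$ and $\nu$, with key $s(z)+2r-1<\kappa(z)$. So $v$
has neighbours in both $E_{\nu-1}$ and $E_\nu$, and is near $w$, a
contradiction. The same argument applies with $v$ and $w$ exchanged.
\end{proof}

It follows, by induction on $|E|$, that $d_E(v,w)\ge2k$ whenever $v$ and
$w$ are not near at stage $E$. Indeed, take any $z$ in \eqref{eq:split}.
If one of $v$ and $w$ was not near $z$ just before $z$ was eliminated,
then the corresponding term is at least $2k$ by the inductive hypothesis.
Otherwise, both terms are at least $k$ by Lemma~\ref{lem:far}.

To see that this gap cannot be widened, consider an arbitrary ordering,
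with $m\ge2$. We claim that
\begin{equation}\label{eq:long}
m-1\le d(v,w)<\infty\quad\text{for some }w\prec v.
\end{equation}
The argument is a standard one (cf.\ \cite[\S8.1]{GeLi}). Let $z$ be the
first node whose elimination completes a whole row or column of the
mesh, say a column. In each of the first and last rows, choose $z$ if it
lies in that row, and otherwise choose a remaining node of the row that
is closest to the column. The two chosen nodes are at distance at least
$m-1$. They are joined, along these rows and the column, by a path whose
interior nodes precede them both. This proves \eqref{eq:long}.

If $1\le k\le m-2$, there is therefore a least finite value of $d(v,w)$
that exceeds $k$. By \eqref{eq:split} it is the sum of two smaller
values, and so it is at most $2k$. We collect these facts in our first
theorem.

\begin{theorem}\label{thm:levels}
\emph{(i)} Let $k\ge4$. At every stage $E$ of the comb ordering,
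$d_E(v,w)\le k$ if $v$ and $w$ are near, and $d_E(v,w)\ge2k$ otherwise.
In particular, $L$ has no entry of level $k,k+1,\dots,2k-2$.

\emph{(ii)} Let $1\le k\le m-2$. In every ordering, $L$ has an entry of
one of the levels $k,k+1,\dots,2k-1$.
\end{theorem}

\subsection{Magnitudes in exact arithmetic}\label{sec:magnitude}

In any ordering, \eqref{eq:chol} shows that the off-diagonal entries of
$L$ are nonpositive, and hence that $L^{-1}\ge0$ entrywise. Let
$\mathbf1$ be the vector of ones. From
$L^T\mathbf1=L^{-1}A\mathbf1$ we get $l(w,w)\ge(a_--4e)/l(w,w)$, and so
\begin{equation}\label{eq:pivot}
a_--4e\le l(w,w)^2\le a_+ .
\end{equation}

Suppose that $\rho:=4e/a_-\le1/2$. For $w\prec v$ and
$E=\{z:z\prec w\}$, the number $c(v,w)$ is an entry of a Schur
complement:
\[
c(v,w)=a(v,w)-A(v,E)A(E,E)^{-1}A(E,w).
\]
Expanding the inverse in a Neumann series about its diagonal expresses
$-c(v,w)$ as a sum over the walks from $v$ to $w$ with interior in $E$.
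Each walk contributes $e$, times a factor $e/a(z,z)$ for each visit to
an interior node $z$. There are at most $4^{n-1}$ such walks of length
$n$, and the shortest has length $d=d(v,w)$. So
$a_+q^d\le|c(v,w)|\le e\sum_{n\ge d}\rho^{n-1}\le a_-\rho^d/2$, and
\eqref{eq:pivot} gives
\begin{equation}\label{eq:twosided}
q^{\,d(v,w)}\le\frac{|l(v,w)|}{\sqrt{a_+}}\le\rho^{\,d(v,w)} .
\end{equation}
With Theorem~\ref{thm:levels}, this yields a gap in the magnitudes for
the comb ordering.

In the other direction, take any ordering, and let
$\rho^{m-1}<\tau\le q$. By \eqref{eq:long} and \eqref{eq:twosided}, some
off-diagonal entry has $0<|l(v,w)|<\tau\sqrt{a_+}$. Choose one with $w$
as early as possible. Since $\tau\le q$, we have $d(v,w)\ge2$, so
$l(v,z)l(w,z)\ne0$ for some $z\prec w$. Both factors have magnitude at
least $\tau\sqrt{a_+}$, and all terms of $c(v,w)$ have the same sign.
Hence $|l(v,w)|\ge\tau^2\sqrt{a_+}$. This proves the following theorem.

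\begin{theorem}\label{thm:magnitude}
Suppose that $\rho=4e/a_-\le1/2$, and consider the numbers
$|l(v,w)|/\sqrt{a_+}$ for $w\prec v$.

\emph{(i)} In the comb ordering, each is at least $q^k$ or at most
$\rho^{2k}$.

\emph{(ii)} In every ordering, and for every $\tau$ with
$\rho^{m-1}<\tau\le q$, one of them lies in $[\tau^2,\tau)$.
\end{theorem}

Both $q$ and $\rho$ are of order $\delta^2$ for small $\delta$. So, with
$\tau=q^k$, we have $\rho^{2k}=\tau^{2-o(1)}$ as $\delta\to0$, uniformly
in $k$ and $N$, and the two parts of the theorem match. The subnormal
range is only about $[\tau^{1.05},\tau)$ in double precision, and
$[\tau^{1.18},\tau)$ in single precision, so there is room to spare.

\subsection{The factorisation in floating-point arithmetic}\label{sec:fp}

Theorem~\ref{thm:magnitude} says nothing about rounding errors, or about
intermediate results, which are just as costly when they are subnormal.
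We now deal with both. We assume IEEE binary arithmetic with rounding to
nearest and gradual underflow. Let $\ur$ be the unit roundoff and
$\omega$ the least positive normal number; in double precision,
$\ur=2^{-53}$ and $\omega=2^{-1022}$. Rounding is monotone. It changes a
number $x$ by at most $\ur\max\{|x|,\omega\}$, and gives zero if
$|x|<\ur\omega$. From now on, $e$, $a_\pm$ and $q$ refer to the stored
matrix, and hats denote computed quantities.

Unless we say otherwise, the sums $c(v,w)$ in \eqref{eq:chol} may be
evaluated in any order and with any bracketing. Each product may be
rounded, or fused with an addition. By the \emph{sequential fused}
evaluation we mean the one that starts from $a(v,w)$ and subtracts the
products in increasing order of $z$, each by a fused multiply-add.

\begin{theorem}\label{thm:fp}
Let $k\ge4$, $\eta=20(k+1)^2\ur\le1/10$ and $0<\theta\le1/2$. Suppose
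that $2a_+$ does not overflow, that
\begin{equation}\label{eq:hyp}
2e(\theta+\theta^{-1})\le(1-\eta)a_-,\qquad
\min\{a_+,\sqrt{a_+}\}\,q^k\ge2\omega,
\end{equation}
and that one of the following conditions holds:
\begin{gather}
a_+\theta^{2k}<\ur\omega;\tag{A}\\
a_+q^{2k}\ge2\omega\quad\text{and}\quad
7k^2a_+\theta^{2k}\le\ur\omega\sqrt{a_-}.\tag{B}
\end{gather}
Then the factorisation of $A$ in the comb ordering runs to completion,
and
\begin{enumerate}
\item[\emph{(i)}] for $w\preceq v$, the entry $\hat l(v,w)$ is a nonzero
normal number if $v=w$ or $d(v,w)\le k$, and is zero otherwise;
\item[\emph{(ii)}] under \emph{(A)}, no operation returns a subnormal
number if the sequential fused evaluation is used;
\item[\emph{(iii)}] under \emph{(B)}, no operation returns a subnormal
number, however the sums are evaluated.
\end{enumerate}
\end{theorem}

Under (A), the entries beyond the gap vanish because their products
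underflow to zero. Under (B), which requires $A$ to be scaled up, all
nonzero products are normal, and these entries jump over the subnormal
range when they are divided by the pivot.

\begin{proof}
We compare $\hat L$ with the exact factor $\tilde L$ of
$\tilde A=A-\eta\operatorname{diag}(A)$ in the same ordering. Comparisons
of this kind are familiar for $M$-matrices \cite{MeVo}.

\emph{Bounds for $\tilde L$.} By \eqref{eq:hyp}, $(1-\eta)a_-\ge5e$. So
\eqref{eq:pivot}, applied to $\tilde A$, gives
\begin{equation}\label{eq:tpivot}
\tilde l(w,w)^2\ge\tfrac15(1-\eta)a_-\ge e\ge2\omega .
\end{equation}
Let $\phi$ be one of the four mesh functions $\theta^{\pm s}$,
$\theta^{\pm t}$. By \eqref{eq:hyp}, $\tilde A\phi\ge0$, and hence
$\tilde L^T\phi=\tilde L^{-1}\tilde A\phi\ge0$. Therefore
$|\tilde l(v,z)|\phi(v)\le\tilde l(z,z)\phi(z)$, and the best of the four
choices yields
\begin{equation}\label{eq:decay}
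|\tilde l(v,z)|\le\sqrt{a_+}\,\theta^{\|v-z\|}.
\end{equation}

\emph{The induction.} We prove, column by column, that for $z\prec v$
and $d=d(v,z)$,
\begin{equation}\label{eq:ind}
\begin{aligned}
(1-\ur)^{5d-3}\sqrt{a_+}\,q^d\le-\hat l(v,z)&\le-\tilde l(v,z)
&&\text{if }d\le k,\\
\hat l(v,z)&=0&&\text{if }d>k.
\end{aligned}
\end{equation}
Note that $\ur\le\eta/500$ and $(1-\ur)^{5k}\ge0.99$. Assume
\eqref{eq:ind} for all columns $z\prec w$. Since $\hat l(w,z)\ne0$
implies that $\|w-z\|\le k$, each sum in column $w$ has at most
$n=2k(k+1)$ nonzero products. Let $S$ be the sum of the absolute values
of its terms, including $a(v,w)$. Each term passes through at most $n+1$
roundings. At most $n$ operations commit an underflow error, since a
plain addition with a subnormal result is exact. As in
\cite[Chaps.~2--3]{Hi}, the error in evaluating the sum is therefore at
most
\begin{equation}\label{eq:err}
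\frac{(n+1)\ur}{1-(n+1)\ur}\,(S+\omega)\le\frac\eta9\,(S+\omega).
\end{equation}
By \eqref{eq:ind}, the terms of either sign total at most $a_+$ in
magnitude, so nothing overflows.

We also use two consequences of monotone rounding. If $v\ne w$, all
terms are nonpositive, so a partial result is at least as large in
magnitude as the rounded value of any term that it includes. If $v=w$, a
partial result that includes $a(w,w)$ lies between $\hat c(w,w)$ and
$a(w,w)$.

\emph{The diagonal entry.} Write $a=a(w,w)$. By \eqref{eq:ind},
$\sum_{z\prec w}\hat l(w,z)^2\le(1-\eta)a-\tilde l(w,w)^2$. So
$S+\omega\le3a$, and \eqref{eq:err} gives
\[
a\ge\hat c(w,w)\ge\tilde l(w,w)^2+\tfrac23\eta a
\ge(1+\tfrac23\eta)\,\tilde l(w,w)^2\ge2\omega .
\]
Since $(1-\ur)(1+\frac23\eta)^{1/2}\ge(1+\ur)(1+\frac29\eta)$, it follows
that
\begin{equation}\label{eq:diag}
(1+\ur)(1+\tfrac29\eta)\,\tilde l(w,w)\le\hat l(w,w)\le(1+\ur)\sqrt{a_+}.
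\end{equation}

\emph{Entries with $d=d(v,w)\le k$.} If $d=1$, the sum contains the term
$-e=-a_+q$. If $d>1$, then by \eqref{eq:split} and \eqref{eq:ind} it
contains a product of magnitude at least
$(1-\ur)^{5d-6}a_+q^d\ge\omega$. In both cases $S\ge\omega$ and
\begin{equation}\label{eq:clow}
-\hat c(v,w)\ge(1-\ur)^{5d-5}a_+q^d\ge\omega .
\end{equation}
By \eqref{eq:diag} and \eqref{eq:hyp}, the exact quotient
$-\hat c(v,w)/\hat l(w,w)$ is at least
$(1-\ur)^{5d-4}\sqrt{a_+}\,q^d\ge\omega$. It therefore rounds to a normal
number, and the lower bound in \eqref{eq:ind} follows. For the upper
bound, the inductive hypothesis and \eqref{eq:chol} for $\tilde A$ give
$S\le|\tilde l(v,w)|\,\tilde l(w,w)$, while \eqref{eq:err} gives
$|\hat c(v,w)|\le(1+\frac29\eta)S$. Now \eqref{eq:diag} shows that
$|\hat l(v,w)|\le|\tilde l(v,w)|$.

\emph{Entries with $d(v,w)>k$.} Here $a(v,w)=0$, and by
Theorem~\ref{thm:levels} the nodes $v$ and $w$ are never near. If
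$\hat l(v,z)\hat l(w,z)\ne0$, then $d(v,z)\le k$ and $d(w,z)\le k$, so
both were near $z$ just before its elimination. Lemma~\ref{lem:far},
\eqref{eq:decay} and \eqref{eq:ind} then give
\begin{equation}\label{eq:prod}
|\hat l(v,z)\hat l(w,z)|\le a_+\theta^{2k}.
\end{equation}
Under (A), each product is less than $\ur\omega$, so every partial
result is zero. Under (B), \eqref{eq:ind} shows that each nonzero product
is at least $0.98a_+q^{2k}\ge\omega$. So either $S=0$, or $S\ge\omega$
and, by \eqref{eq:tpivot}, \eqref{eq:err} and \eqref{eq:diag},
\[
\frac{|\hat c(v,w)|}{\hat l(w,w)}
\le\frac{(1+\frac29\eta)\,2k(k+1)\,a_+\theta^{2k}}{\sqrt{0.18\,a_-}}
<\frac{7k^2a_+\theta^{2k}}{\sqrt{a_-}}\le\ur\omega .
\]
In every case $\hat l(v,w)=0$. This completes the induction, and proves
(i).

\emph{Intermediate results.} Square roots and quotients are covered by
(i). A partial result that includes $a(w,w)$ is at least
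$\hat c(w,w)\ge2\omega$. Under (B), every other result is formed from
terms of one sign, each zero or of magnitude at least $\omega$. This
proves (iii).

For (ii), let $v\ne w$, and consider the running value of $c(v,w)$ after
the products from a stage $E$ have been subtracted. If $v$ and $w$ are
not near at stage $E$, then \eqref{eq:prod} applies to each of these
products, and the value is zero. If they are near, then $d_E(v,w)\le k$.
The argument for \eqref{eq:clow}, with $d_E$ in place of $d$, then shows
that the value has magnitude at least $\omega$.
\end{proof}

\subsection{Ranges of the parameters, and the number of nonzeros}
\label{sec:ranges}

We now check that the hypotheses of Theorem~\ref{thm:fp} can be met in
double precision. Suppose that $a_-\ge7.5e$, and take $\theta=2.2e/a_-$.
Then $2e(\theta+\theta^{-1})\le0.99a_-$. All values of $k$ below are at
most $352$, so $\eta<10^{-9}$, and the first part of \eqref{eq:hyp}
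holds. Put
\[
\alpha=\log_2a_+,\qquad\Lambda=\log_2(1/q),\qquad
\Theta=\log_2(1/\theta)=\Lambda-\log_2(2.2a_+/a_-).
\]
If $a_+\le1$, then (A) and the second part of \eqref{eq:hyp} say that
\begin{equation}\label{eq:range}
\frac{1075+\alpha}{2\Theta}<k\le\frac{1021+\alpha}{\Lambda}.
\end{equation}
This gives the admissible values in Table~\ref{tab:512}. More generally,
suppose that
\begin{equation}\label{eq:suff}
-60\le\alpha\le0,\qquad\Lambda\le113,\qquad\Theta\ge0.6\Lambda .
\end{equation}
Then $k=\lfloor(1021+\alpha)/\Lambda\rfloor$ is at least $8$, and it
satisfies \eqref{eq:range} because
\[
2k\Theta>1.2(1021+\alpha-\Lambda)\ge1089.6+1.2\alpha>1075+\alpha .
\]
For $b\equiv1$ we have $1/q=4+\delta^{-2}$ and
$\Theta=\Lambda-\log_22.2$. So $a_-\ge7.5e$ and \eqref{eq:suff} hold when
$2\le N\le10^9$ and $10^{-17}\le\delta\le0.53$, with enough margin for
the rounding of $A$ itself. They also hold for any variable coefficient
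with $1\le b\le100$, when $11\le N\le10^9$ and
$10^{-16}\le\delta\le10^{-2}$.

To use (B), let $b\equiv1$ and $10^{-17}\le\delta\le1/7$, so that
$5.7\le\Lambda\le113$. Multiply $A$ by the power of $4$ that makes
$1020\le\alpha<1022$, and take $k=\lfloor1020/\Lambda\rfloor$, so that
$9\le k\le178$. Then $q^k\ge2^{-1020}$, which gives the second part of
\eqref{eq:hyp} and the first part of (B). The second part of (B) holds
because
\[
2k\Theta>2040-2\Lambda-2321/\Lambda>1620>1075+\log_2(7k^2)+\alpha/2 .
\]
These calculations give the following corollary.

\begin{corollary}\label{cor:double}
Let $b\equiv1$, $2\le N\le10^9$ and $10^{-17}h\le\eps\le0.53h$. In double
precision, there is a comb ordering for which the computed factor of $A$
has no subnormal entry, and for which the sequential fused evaluation
forms no subnormal number. If also $\eps\le h/7$, then, after $A$ is
multiplied by a suitable power of $4$, there is a comb ordering for which
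no subnormal number is formed however the sums are evaluated, with or
without fused operations.
\end{corollary}

Finally, we count the entries that survive.

\begin{lemma}\label{lem:count}
Under the hypotheses of Theorem~\ref{thm:fp}, $\hat L$ has at most
$(\frac32k+5)m^2+km$ nonzero entries.
\end{lemma}
\begin{proof}
Consider column $w$, and let $E$ be the stage that ends with $w$. If $w$
is in slot $\nu$, then every $v\succ w$ with $\hat l(v,w)\ne0$ has a
neighbour in $E_\nu$, and so has $\sigma-k+1\le s(v)\le\sigma+1$. Each of
the two bounding teeth has at most $k/2+1$ such nodes. Those in the slot
have either $s=\sigma$ and $t\ge t(w)+2$, or $s=\sigma+1$ and
$t\le t(w)+1$. Since $s$ and $t$ have the same parity, there are at most
$(k+1)/2$ of them. With the diagonal, the column has at most
$\frac32k+4$ nonzeros.

If $w$ is on a tooth, then three teeth and two slots are involved. The
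slot nodes all have $s=\sigma+1$, so there are at most $k/2$ in each
slot, and the column has at most $\frac52k+4$ nonzeros. There are at most
$m(m/k+1)$ tooth nodes, and the result follows.
\end{proof}

This gives the last row of Table~\ref{tab:512}. In each case the bound is
below the number of nonzeros reported for the natural ordering, and for
$\eps\le10^{-4}$ it is about half of that number.

\section{Conclusions}\label{sec:conclusions}

On a uniform mesh, and in the parameter ranges of
Section~\ref{sec:ranges}, the subnormal numbers studied in
\cite{MaMa,NhMa} come from the ordering of the unknowns. An explicit
permutation removes them from the factor, by opening a gap in the levels
of fill that is as wide as any ordering allows. With sequential fused
updates, or with scaling under condition (B), it removes them from the
whole factorisation.

It was suggested in \cite{NhMa} that an incomplete factorisation should
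approximate $L$ well for these problems. Under the hypotheses of
Theorem~\ref{thm:fp}, the computed complete factor is \emph{identical} to
the computed level-based incomplete factor IC($p$), for every $p$ with
$k-1\le p\le2k-2$, provided that the sums are evaluated in the same way.
(For a rounding error analysis of such factors in the absence of
underflow, see \cite{ScTu}.) Its pattern is known in advance, so it can
be found in $\Oh(k^2N^2)$ operations. A general-purpose solver that works
from the full symbolic pattern would still store and process the zeros.
We have not measured run times, and we have not analysed the triangular
solves.

Our construction uses the diagonal geometry of the uniform five-point
mesh. We do not know whether similar gaps can be obtained on
layer-adapted meshes, in three dimensions, or together with the
$\Oh(N^2\log N)$ symbolic fill of nested dissection.

\end{document}
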